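\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}

\title{Occupation measures arising from optimal play\\ in finite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

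\begin{document}
\maketitle

\begin{abstract}
In a finite zero-sum stochastic game, as the discount rate $\la$ vanishes, regular stationary strategies drive the state along a continuous-time Markov chain on classes of states. We determine which of these chains come from optimal play. A chain on a set $\Om$ of at least two states is generated by optimal stationary strategies in some finite game with state space $\Om$, whose stage games do not all have the same value, if and only if its occupation matrix has a non-constant eigenvector with eigenvalue in $\{0,1,\frac12,\frac13,\dots\}$. The optimal stationary strategies can then be made unique. The restriction persists for $o(\la)$-optimal stationary strategies. It disappears for $O(\la)$-optimal ones, or if one state is added.
\end{abstract}

\section{Introduction}
Throughout the paper, $\Om$ is a finite set with $|\Om|\geq2$. Given stochastic matrices $(Q_\la)_\la$ over $\Om$, indexed by a discount rate, the discounted time spent in each state is recorded by
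$$\Pi_\la:=\sum_{m\geq0}\la(1-\la)^mQ_\la^m .$$
Jaffuel and Oliu-Barton \cite[Theorem 3.1]{JO} describe the limit $\la\to0$ when each entry of $Q_\la$ is equivalent to a monomial $c\la^e$. Up to periodicity, $Q_\la^{\lfloor t/\la\rfloor}$ tends to $\mu e^{At}M$, for a triple $(\mu,A,M)$ of the following kind.

\begin{definition}
A \emph{limit chain} on $\Om$ is a triple $(\mu,A,M)$, where $A$ is the generator of a continuous-time Markov chain on $L\leq|\Om|$ classes, and $\mu$ and $M$ are stochastic matrices of sizes $|\Om|\times L$ and $L\times|\Om|$ with $M\mu=\Id$. Its \emph{occupation matrix} is $\Pi:=\mu(\Id-A)^{-1}M$. A family $(Q_\la)_\la$ \emph{generates} the chain if $\Pi_\la\to\Pi$ and $Q_\la^{\lfloor t/\la\rfloor}\to\mu e^{At}M$ for all $t>0$.
\end{definition}

The matrix $\Pi$ has rank $L$. When $L=|\Om|$ we call the chain \emph{critical}. In that case $\mu$ and $M$ are permutation matrices, and we take $\mu=M=\Id$.

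The families $(Q_\la)_\la$ which motivate \cite{JO} come from stochastic games, but the description above makes no use of optimality. Our purpose is to find out exactly how much more can be said when the players are optimal. The answer turns out to be arithmetic.

\begin{example}\label{ex1}
Let $\Om=\{1,2\}$, $c\geq0$, and
$$A=\begin{pmatrix}-c&c\\c&-c\end{pmatrix},\qquad\text{so that}\qquad \Pi=\frac1{1+2c}\begin{pmatrix}1+c&c\\c&1+c\end{pmatrix}.$$
We will see that this chain is generated by the unique optimal stationary strategies of a finite two-state game if and only if $2c$ is an integer. The least number of actions per player is then $2c+1$.
\end{example}

\begin{example}\label{ex2}
Let the chain turn around the cycle $1\to2\to3\to1$ at rate $c>0$. Whatever $c$ is, no finite three-state game with unique optimal stationary strategies generates it.
\end{example}

\subsection{From occupation measures back to stochastic games}
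A \emph{game on $\Om$} is a finite two-player zero-sum stochastic game \cite{Sh} with state space $\Om$. In state $\om$ the players have finite action sets $I_\om$ and $J_\om$. The actions $(i,j)$ give the maximizer, player 1, a payoff $g(\om,i,j)\in\RR$, and the next state has law $q(\cdot|\om,i,j)$. Games with common action sets and payoffs in $[0,1]$, as in \cite{JO}, are obtained by adding strictly dominated actions and rescaling.

A pair $(x,y)$ of stationary strategies induces a transition matrix $Q$, a discounted occupation matrix $\Pi_\la(x,y)$, and a vector $\gamma_\la(x,y)\in\RR^\Om$ of normalized discounted payoffs. The vector of values is $v_\la$. It is semi-algebraic in $\la$ and has a limit $v$ \cite{BK}. Let
$$\underline v:=\min_{y'}\gamma_\la(x,y'),\qquad \overline v:=\max_{x'}\gamma_\la(x',y),\qquad \ep_\la(x,y):=\|\overline v-\underline v\|_\infty ,$$
where the extrema are coordinatewise. We call $\ep_\la(x,y)$ the \emph{error} of the pair. A pair is optimal if its error is $0$, and a family of pairs is asymptotically optimal if the error tends to $0$ with $\la$.

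If $g\equiv0$, every strategy is optimal and nothing can be said. A very mild condition excludes such games.

\begin{definition}
A game is \emph{nontrivial} if the matrix games $g(\om,\cdot,\cdot)$, $\om\in\Om$, do not all have the same value.
\end{definition}

\subsection{Main results}
We prove (see Theorem~\ref{main}) that a limit chain on $\Om$ is generated by optimal stationary strategies in some nontrivial game on $\Om$ if and only if
\begin{equation}\label{E}
\Pi w=\be w\quad\text{for some non-constant }w\in\RR^\Om\text{ and some }\be\in\{0,1,\tfrac12,\tfrac13,\dots\}.
\end{equation}
Equivalently, either the chain is not critical, or $Aw=-kw$ for a non-constant $w$ and an integer $k\geq0$. Thus, for optimal play in nontrivial games, the description of \cite{JO} can be improved by condition \eqref{E} and by nothing else. Every non-critical chain occurs, and almost no critical chain does.

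Section~\ref{sec2} treats the critical case. There the integer $k$ has two further meanings: the differences between the values of the states are of order $\la^{k/(k+1)}$, and both players need $k+1$ actions in some state. Conversely, $k+2$ actions are always enough. Section~\ref{sec3} treats the general case and then relaxes optimality. In nontrivial games, \eqref{E} survives errors $o(\la)$ but not errors $O(\la)$. Finally, in the critical case only, we characterize the chains that a game can impose on \emph{all} its asymptotically optimal stationary strategies (see Theorem~\ref{strong}).

The closest earlier result is the identity $\Pi v=v$, which Catoni, Oliu-Barton and Ziliotto \cite{COZ} obtain for optimal strategies by differentiating $v_\la$, on their way to the constant payoff property (see also \cite{OB} for critical games). It gives \eqref{E} with $\be=1$ when $v$ is not constant, and it is void when $v$ is constant. Our relation $Aw=-kw$ is its counterpart for the first non-constant term of $v_\la$. The new point is that $k$ is an integer. To prove this, we replace the derivative by arbitrary multipliers on the coefficients of Puiseux series. Sorin and Vigeral \cite{SV} study limit occupation measures in absorbing games. They observe on an example that near-optimal strategies may produce any absorption rate while optimal ones produce only one. Theorem~\ref{strong} concerns what they call strong limit trajectories.

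\subsection{Notation}
Let $\la\in(0,1)$ and $\rho:=\la/(1-\la)$. For any stationary pair,
\begin{equation}\label{res}
\Pi_\la^{-1}=\Id-(Q-\Id)/\rho .
\end{equation}
For $f\in\RR^\Om$ and $\om\in\Om$, define two $I_\om\times J_\om$ matrices by
$$Z_\om[f]_{ij}:=\frac1\rho\sum_{\om'}q(\om'|\om,i,j)\bigl(f(\om')-f(\om)\bigr),\qquad B_\om[f]:=g(\om,\cdot,\cdot)+Z_\om[f].$$
Since $\la g+(1-\la)\,q\cdot f-f(\om)=\la(B_\om[f]-f(\om))$, Shapley's theorem \cite{Sh} says that $v_\la$ is the unique solution of
\begin{equation}\label{shap}
v_\la(\om)=\val B_\om[v_\la],\qquad\om\in\Om .
\end{equation}
Applied with one strategy frozen, it characterizes $\underline v$ and $\overline v$ by
\begin{equation}\label{bell}
\underline v(\om)=\min_j\bigl(x(\om)B_\om[\underline v]\bigr)_j,\qquad \overline v(\om)=\max_i\bigl(B_\om[\overline v]\,y(\om)\bigr)_i .
\end{equation}
In particular, a stationary strategy is optimal if and only if it is optimal in each $B_\om[v_\la]$. By \eqref{res}, for any $f\in\RR^\Om$,
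\begin{equation}\label{gap}
\gamma_\la(x,y)-f=\Pi_\la h,\qquad\text{where } h(\om):=x(\om)B_\om[f]\,y(\om)-f(\om).
\end{equation}

Let $\sigma_\la:=\max v_\la-\min v_\la$. In a trivial game, \eqref{shap} has a constant solution, so $\sigma_\la=0$. In any game, \eqref{shap} gives $|v_\la(\om)-\val g(\om,\cdot,\cdot)|\leq\sigma_\la/\rho$, so the values of two stage games differ by at most $(1+2/\rho)\sigma_\la\leq2\sigma_\la/\la$. Hence each nontrivial game has a constant $c>0$ such that
\begin{equation}\label{spread}
\sigma_\la\geq c\la .
\end{equation}

The germs at $0^+$ of semi-algebraic functions of $\rho$ form an ordered field $\KK$. It embeds in the field of formal Puiseux series $f=\sum_ea_e\rho^e$, ordered by the sign of the leading coefficient (see \cite{BCR}). We write $\ord f$ for the leading exponent, with $\ord0=\infty$. For $h\neq0$, the relations $f=O(h)$ and $f=o(h)$ mean $\ord f\geq\ord h$ and $\ord f>\ord h$.

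The games of Theorem~\ref{main} will be built from one family of matrices. Triangular games with geometric optimal strategies are familiar from Kohlberg's work on absorbing games \cite{Ko}. The following variant has a monomial value.

\begin{lemma}\label{tri}
Let $k\geq1$ be an integer and $s\in(0,1)$. For $i,j\in\{0,\dots,k\}$ set
$$N_k(i,j):=(i+j-k)^+,\qquad N'_k(i,j):=(i+j-k+1)^+,\qquad H_k:=N_k-sN'_k .$$
Let $\xi$ be the probability on $\{0,\dots,k\}$ such that $\xi(\{a,\dots,k\})=s^a$ for $0\leq a\leq k$. For any $c\neq0$, the game $cH_k$ has value $-cs^{k+1}$, and $\xi$ is the only optimal strategy of either player. Moreover, $\xi N_k\xi=ks^{k+1}$ and $\xi N'_k\xi=(k+1)s^k$.
\end{lemma}
\begin{proof}
The last two formulas follow from
$$N_k(i,j)=\sum_{a=1}^k\ind_{\{i\geq k+1-a\}}\ind_{\{j\geq a\}},\qquad N'_k(i,j)=\sum_{a=0}^k\ind_{\{i\geq k-a\}}\ind_{\{j\geq a\}} .$$
The same expressions give $(H_k\xi)_i=\sum_{a=k+1-i}^ks^a-\sum_{a=k-i}^ks^{a+1}=-s^{k+1}$ for every $i$. As $H_k$ is symmetric, $\xi$ is optimal for both players. Since $\xi$ has full support, any optimal strategy $\xi'$ satisfies $H_k\xi'=H_k\xi$. Finally, $H_k$ is invertible, because its entries are $0$ for $i+j<k$ and $-s$ for $i+j=k$.
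\end{proof}

\section{Characterization of the critical case}\label{sec2}
\subsection{An integer eigenvalue}
By \eqref{spread}, the next result applies in particular to errors $o(\la_n)$.

\begin{proposition}\label{nec}
In a nontrivial game, let $\la_n\to0$ and let $(x_n,y_n)$ be stationary pairs with $\ep_{\la_n}(x_n,y_n)=o(\sigma_{\la_n})$. Suppose that $\Pi_{\la_n}(x_n,y_n)$ tends to an invertible matrix $\Pi$, and let $A:=\Id-\Pi^{-1}$. Then there are an integer $k\geq0$ and a non-constant $w\in\RR^\Om$ such that:
\begin{itemize}
\item[$(i)$] $v_\la(\om')-v_\la(\om)=\la^{k/(k+1)}\bigl(w(\om')-w(\om)+o(1)\bigr)$ for all $\om,\om'$;
\item[$(ii)$] $Aw=-kw$;
\item[$(iii)$] $|I_\om|\geq k+1$ and $|J_\om|\geq k+1$ whenever $w(\om)\neq0$.
\end{itemize}
\end{proposition}

\begin{proof}
The set of tuples $\bigl(\rho,\ \ep_\la(x,y)/\sigma_\la,\ \Pi_\la(x,y),\ x,\ y\bigr)$ is semi-algebraic, and its closure contains a point $(0,0,\Pi,x_0,y_0)$. By the curve selection lemma \cite[Theorem 2.5.5]{BCR}, this point is the endpoint of a continuous semi-algebraic curve lying in the set. Near that endpoint $\rho$ is strictly monotone along the curve, and can be taken as the parameter. We thus obtain a pair $(x,y)$ with coordinates in $\KK$, with error $o(\sigma_\la)$, and with $\Pi_\la\to\Pi$. By \eqref{res},
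\begin{equation}\label{crit}
(Q-\Id)/\rho\to A .
\end{equation}

\noindent\textbf{Notation.} Let $\al:=\ord\sigma_\la$ and $\be:=1-\al$. By \eqref{spread}, $\al\in[0,1]$. Let $w$ be the coefficient of $\rho^\al$ in $v_\la$. Then $w$ is not constant and
\begin{equation}\label{diff}
v_\la(\om')-v_\la(\om)=\rho^\al\bigl(w(\om')-w(\om)+o(1)\bigr).
\end{equation}
Fix a state $\om$. Write $x_i$ and $y_j$ for the probabilities of the actions at $\om$, and let $Z:=Z_\om[v_\la]$. Call $(i,j)$ \emph{moving} if $q(\om|\om,i,j)<1$. If $(i,j)$ is moving, then $x_iy_j=O(\rho)$ by \eqref{crit}. If not, then $Z_\om[f]_{ij}=0$ for all $f$. Since $\underline v\leq v_\la\leq\overline v$ differ by $o(\rho^\al)$, it follows that for all $(i,j)$,
\begin{equation}\label{small}
x_iy_j\,Z_\om[\overline v-v_\la]_{ij}=o(\rho^\al),\qquad x_iy_j\,Z_\om[\underline v-v_\la]_{ij}=o(\rho^\al).
\end{equation}
To any function $\tau:\mathbb Q\to\RR$ with $\tau(0)=0$, associate the operator
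$$T\Bigl(\sum_ea_e\rho^e\Bigr):=\sum_e\tau(e)\,a_e\rho^e$$
on formal Puiseux series. It is $\RR$-linear, $T1=0$, and $\ord Tf\geq\ord f$. The choice $\tau(e)=e$ gives the derivation $\rho\,\frac{d}{d\rho}$.

\begin{claim}\label{c1}
$\displaystyle Tv_\la(\om)=\sum_{i,j}x_i\bigl(T(Z_{ij}y_j)-Z_{ij}Ty_j\bigr)+o(\rho^\al)$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{c1}.} By \eqref{bell}, the slacks
$$r_j:=\sum_ix_iB_\om[\underline v]_{ij}-\underline v(\om),\qquad r'_i:=\overline v(\om)-\sum_jB_\om[\overline v]_{ij}\,y_j$$
are nonnegative. By \eqref{small},
$$\sum_jr_jy_j+\sum_ix_ir'_i=\overline v(\om)-\underline v(\om)+\sum_{i,j}x_iy_jZ_\om[\underline v-\overline v]_{ij}=o(\rho^\al).$$
So each term $r_jy_j$ and $x_ir'_i$ is $o(\rho^\al)$. As $T$ does not lower orders, each $r_jTy_j$ and $x_iTr'_i$ is $o(\rho^\al)$ too. Using $\sum_jTy_j=T1=0$ and $\sum_ix_i=1$, we get
\begin{align*}
o(\rho^\al)=\sum_jr_jTy_j&=\sum_{i,j}x_i\,g(\om,i,j)\,Ty_j+\sum_{i,j}x_iZ_\om[\underline v]_{ij}Ty_j,\\
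o(\rho^\al)=\sum_ix_iTr'_i&=T\overline v(\om)-\sum_{i,j}x_i\,g(\om,i,j)\,Ty_j-\sum_{i,j}x_iT\bigl(Z_\om[\overline v]_{ij}y_j\bigr).
\end{align*}
The payoffs cancel when the two lines are added. By \eqref{small}, replacing $\underline v$ and $\overline v$ by $v_\la$ changes the sum by $o(\rho^\al)$. \hfill$\square$

\begin{claim}\label{c2}
Let $J^+:=\{j\,|\,y_j\neq0\}$ and $e_j:=\ord y_j\geq0$. There are reals $(b_j)_{j\in J^+}$, independent of $\tau$ and with sum $(Aw)(\om)$, such that
\begin{equation}\label{key}
\tau(\al)\,w(\om)=\sum_{j\in J^+}b_j\bigl(\tau(e_j-\be)-\tau(e_j)\bigr).
\end{equation}
\end{claim}
\noindent\emph{Proof of Claim~\ref{c2}.} For moving $(i,j)$ with $j\in J^+$, let
$$p_{ij}:=\lim x_iy_j/\rho,\qquad z_{ij}:=\sum_{\om'}q(\om'|\om,i,j)\bigl(w(\om')-w(\om)\bigr).$$
Let $b_j:=\sum_ip_{ij}z_{ij}$, the sum being over the $i$ such that $(i,j)$ is moving. By \eqref{crit}, $\sum_jb_j=(Aw)(\om)$. By \eqref{diff}, $Z_{ij}=\rho^{-\be}(z_{ij}+o(1))$, so that
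$$T(Z_{ij}y_j)=\rho^{-\be}y_j\bigl(z_{ij}\tau(e_j-\be)+o(1)\bigr),\qquad Z_{ij}Ty_j=\rho^{-\be}y_j\bigl(z_{ij}\tau(e_j)+o(1)\bigr).$$
Moreover, $\rho^{-\be}x_iy_j=\rho^\al(p_{ij}+o(1))$. Comparing the coefficients of $\rho^\al$ in Claim~\ref{c1} gives \eqref{key}. \hfill$\square$

\medskip
We now use \eqref{key} twice. First, the choice $\tau(e)=e$ gives $\al w=-\be Aw$. If $\be=0$ this reads $w=0$, which is excluded. Hence $\be>0$, and $(i)$ and $(ii)$ hold with the nonnegative rational $k:=\al/\be$. If $k=0$, the proof is over.

Suppose that $k>0$, and let $\om$ be any state with $w(\om)\neq0$. For an integer $\ell\geq0$, let $\tau$ be the indicator function of
$$\{(k-\ell+m)\be\ |\ m=0,1,2,\dots\}.$$
This choice satisfies $\tau(0)=0$ if $\ell<k$, and for every $\ell$ if $k$ is not an integer. We have $\tau(\al)=1$, while $\tau(e-\be)-\tau(e)$ equals $-1$ for $e=(k-\ell)\be$ and $0$ otherwise. So \eqref{key} becomes
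$$0\neq w(\om)=-\sum_{j\in J^+:\ e_j=(k-\ell)\be}b_j .$$
Therefore some action $j$ has $e_j=(k-\ell)\be$. If $k$ were not an integer, taking $\ell>k$ would give $e_j<0$, which is impossible for a probability. Thus $k$ is an integer, and the $e_j$ take each of the values $\be,2\be,\dots,k\be$. They also take the value $0$, since $\sum_jy_j=1$. Hence $|J_\om|\geq k+1$. Exchanging the players gives $|I_\om|\geq k+1$.
\end{proof}

\begin{corollary}
Under the assumptions of Proposition~\ref{nec}, suppose that the limit value $v$ is constant. Then $k\geq1$ and $\|v_\la-v\|_\infty$ is of exact order $\la^{k/(k+1)}$. In particular it is $O(\sqrt\la)$, whatever the numbers of states and actions.
\end{corollary}
\begin{proof}
We have $\sigma_\la\leq2\|v_\la-v\|_\infty\to0$, which gives the lower bound and $k\geq1$. The right-hand side of Claim~\ref{c1} is $O(\rho^\al)$. With $\tau(e)=e$, this shows that $v_\la$ has no exponent in $(0,\al)$.
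\end{proof}

\begin{remark}
Finiteness of the action sets is essential. Let a single player choose $a\in[0,1]$ and earn $a^\al$, where $\al\in(0,1)$. With probability $a$, the play moves to an absorbing state with payoff $0$. The discounted payoff $\rho a^\al/(\rho+a)$ is maximal only at $a=\rho\,\al/(1-\al)$, so every positive rate occurs.
\end{remark}

\subsection{Construction of a game}
\begin{proposition}\label{suf}
Let $A$ be a generator on $\Om$ such that $Aw=-kw$, with $w$ non-constant and $k\geq0$ an integer. There is a nontrivial game on $\Om$ in which, for small $\la$, the optimal stationary strategies are unique and induce $Q_\la=\Id+\la A+o(\la)$. Each player has at most $k+2$ actions in each state, and at most $k+1$ if $(Aw)(\om)\neq0$ for every nonzero row $A(\om,\cdot)$.
\end{proposition}
\begin{proof}
A state $\om$ is of type $(a)$ if $A(\om,\cdot)=0$, of type $(b)$ if $(Aw)(\om)\neq0$, and of type $(c)$ otherwise. Type $(b)$ requires $k\geq1$. For each $\om$ of type $(c)$, choose a state $\om^*$ with $w(\om^*)\neq w(\om)$ and set $u(\om):=w(\om)-w(\om^*)$. Set $u(\om):=0$ in the other states.

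Fix $\eta>0$, small enough for the transitions below to be probabilities. For $\rho<\eta$, define $s\in(0,1)$ and a candidate value $f$ by
$$\rho=\eta s^{k+1},\qquad f:=\rho\,(w/s+u)=\eta s^kw+\eta s^{k+1}u .$$
In states of type $(a)$ or $(c)$ we have $kw(\om)=0$, and hence $s^kw(\om)=w(\om)$.

Write $q$ for $q(\cdot|\om,i,j)$ and $\de_\om$ for the Dirac mass at $\om$. We take payoffs of the form $g:=g_0-(q-\de_\om)\cdot u$, so that
$$B_\om[f]=g_0+s^{-1}(q-\de_\om)\cdot w .$$
The data $q$ and $g_0$, which do not depend on $\la$, are as follows.
\begin{itemize}
\item[$(a)$] Each player has one action, $q:=\de_\om$ and $g_0:=\eta w(\om)$. Then $B_\om[f]=f(\om)$.
\item[$(b)$] The actions are $0,\dots,k$, and
$$q:=\de_\om+\frac\eta k\,N_k(i,j)A(\om,\cdot),\qquad g_0:=\eta w(\om)N'_k(i,j).$$
Then $B_\om[f]=-\eta w(\om)s^{-1}H_k$. By Lemma~\ref{tri}, its value is $\eta w(\om)s^k=f(\om)$. Its unique optimal strategies induce the transition $\de_\om+\rho A(\om,\cdot)$.
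\item[$(c)$] The actions are $0,\dots,k+1$, and
\begin{align*}
q&:=\de_\om+\eta N_{k+1}(i,j)(\de_{\om^*}-\de_\om)+\eta\ind_{\{i=k+1\}}A(\om,\cdot),\\
g_0&:=\eta w(\om)+\eta u(\om)N'_{k+1}(i,j).
\end{align*}
Then $B_\om[f]=\eta w(\om)-\eta u(\om)s^{-1}H_{k+1}$, where the scalar is added to every entry. Its value is $\eta w(\om)+\eta u(\om)s^{k+1}=f(\om)$. Its unique optimal strategies induce the transition $\de_\om+\rho A(\om,\cdot)+O(s^{k+2})$.
\end{itemize}
By \eqref{shap}, $v_\la=f$. Hence the optimal stationary strategies are unique, and $Q_\la=\Id+\la A+o(\la)$. Since $f$ is not constant for small $\la$, the game is nontrivial.
\end{proof}

\section{The general case}\label{sec3}
We can now state the main result.

\begin{theorem}\label{main}
Let $(\mu,A,M)$ be a limit chain on $\Om$, where $|\Om|\geq2$, and let $\Pi$ be its occupation matrix. The following are equivalent.
\begin{itemize}
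\item[$(i)$] $\Pi$ has a non-constant eigenvector with eigenvalue in $\{0,1,\frac12,\frac13,\dots\}$.
\item[$(ii)$] In some nontrivial game on $\Om$, the optimal stationary strategies are unique for small $\la$ and generate $(\mu,A,M)$.
\item[$(iii)$] In some game on $\Om$, every family of optimal stationary pairs satisfies $\Pi_\la\to\Pi$.
\item[$(iv)$] In some nontrivial game on $\Om$, there are $\la_n\to0$ and stationary pairs $(x_n,y_n)$ with error $o(\la_n)$ such that $\Pi_{\la_n}(x_n,y_n)\to\Pi$.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{proof}. Note that in Example~\ref{ex1} the second eigenvalue of $\Pi$ is $1/(1+2c)$, and that in Example~\ref{ex2} every real eigenvector is constant. We record two further consequences of our results.

\begin{corollary}
The generators on $\Om$ whose critical chain satisfies $(i)$--$(iv)$ form a Lebesgue-null set. On the other hand, every limit chain satisfies $(i)$--$(iv)$ once it is extended by an absorbing state which it never enters.
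\end{corollary}
\begin{proof}
For each integer $k\geq0$, the determinant of $A+k\Id$ on the quotient of $\RR^\Om$ by the constants is a polynomial in the off-diagonal entries of $A$. It is not identically zero, as one sees by taking these entries equal. For the second statement, the indicator of the new state is an eigenvector of the extended occupation matrix, with eigenvalue $1$.
\end{proof}

\begin{corollary}\label{two}
Let $|\Om|=2$ and $m\geq1$. A stochastic matrix $\Pi$ is the limit of $\Pi_\la$ under optimal stationary strategies, in some nontrivial game with at most $m$ actions per player in each state, if and only if
$$\det\Pi\in\{0,1,\tfrac12,\dots,\tfrac1m\}.$$
\end{corollary}
\begin{proof}
Necessity follows from Proposition~\ref{nec}. If $\det\Pi=0$, the rows of $\Pi$ are equal. Take one action, the transition matrix $\Pi$, and a non-constant payoff. If $\det\Pi=1/(k+1)$, then $\Pi=(\Id-A)^{-1}$ for the generator $A:=(k+1)(\Pi-\Id)$, whose off-diagonal entries add up to $k$. Proposition~\ref{suf} applies with $k+1$ actions: take $w=(A(1,2),-A(2,1))$ if $k\geq1$, and any non-constant $w$ if $k=0$.
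\end{proof}

\subsection{Chains with fast transitions}
When $L<|\Om|$, we can arrange for two states to have values which differ by exactly a multiple of $\la$. Lemma~\ref{tri} turns this difference into an event of probability proportional to $\la$, and any slow transition can be attached to that event.

\begin{proposition}\label{fast}
Let $(\mu,A,M)$ be a limit chain with $L<|\Om|$. There is a nontrivial game on $\Om$, with three actions per player, in which for small $\la$ the optimal stationary strategies are unique and induce $Q_\la=\mu(\Id+\la A)M+O(\la^2)$.
\end{proposition}
\begin{proof}
Choose $w\in\RR^\Om$ and $\om^*\in\Om$ such that $Mw=0$ and $w(\om^*)=1$. Since $M$ is stochastic, $w$ is not constant. For $i,j\in\{0,1,2\}$, let
\begin{align*}
q(\cdot|\om,i,j)&:=\mu(\om,\cdot)\Bigl[\bigl(1-\eta N'_2(i,j)\bigr)\Id+\eta\ind_{\{i\geq1\}}A\Bigr]M+\eta N'_2(i,j)\,\de_{\om^*},\\
g(\om,i,j)&:=w(\om)-\eta N'_2(i,j)+\eta^2N_2(i,j).
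\end{align*}
For a small fixed $\eta>0$ the matrix in brackets is nonnegative, and $q$ is a probability. For $\la<\eta$, let $s:=\la/\eta$ and $f(\om):=\la w(\om)-\eta^2s^3$. Then $q\cdot f=\la\eta N'_2(i,j)-\eta^2s^3$, so that
$$\la g+(1-\la)\,q\cdot f=\la w(\om)-(1-\la)\eta^2s^3+\la\eta^2H_2(i,j).$$
By Lemma~\ref{tri}, this matrix game has value $f(\om)$, and $\xi$ is the only optimal strategy of either player. Hence $v_\la=f$, and the game is nontrivial. Under $\xi$, the event $\{i\geq1\}$ has probability $\la/\eta$, and $N'_2$ has mean $3s^2=O(\la^2)$. This gives the formula for $Q_\la$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proof}
$(i)\Rightarrow(ii)$. Use Proposition~\ref{fast} if $L<|\Om|$, and Proposition~\ref{suf} otherwise. In both cases $Q_\la=\mu(\Id+\la A)M+o(\la)$. For small $\la$ the matrix $\mu(\Id+\la A)M$ is stochastic, so a telescoping sum gives, uniformly in $m\geq1$,
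$$\|Q_\la^m-\mu(\Id+\la A)^mM\|_\infty\leq m\cdot o(\la).$$
Taking $m=\lfloor t/\la\rfloor$ yields $Q_\la^{\lfloor t/\la\rfloor}\to\mu e^{At}M$. Summing with the weights $\la(1-\la)^m$ yields $\Pi_\la=\mu(\Id-(1-\la)A)^{-1}M+o(1)\to\Pi$.

The implications $(ii)\Rightarrow(iii)$ and $(ii)\Rightarrow(iv)$ are immediate.

$(iv)\Rightarrow(i)$. If $\Pi$ is singular, any nonzero vector of its kernel is non-constant, since $\Pi$ is stochastic. Otherwise, \eqref{spread} and Proposition~\ref{nec} give $\Pi w=w/(k+1)$.

$(iii)\Rightarrow(i)$. If the game is nontrivial, $(iv)$ holds. If it is trivial, then $B_\om[v_\la]=g(\om,\cdot,\cdot)$, so some optimal pair has a transition matrix $Q$ independent of $\la$. Then either $\Pi$ is singular, or \eqref{res} forces $Q=\Id=\Pi$. In both cases $(i)$ holds. \hfill$\square$

\subsection{Relaxing optimality}
The error allowed in Theorem~\ref{main}$(iv)$ cannot be increased to $O(\la)$.

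\begin{proposition}\label{all}
There is a nontrivial game on $\Om$ in which all stationary pairs have error $O(\la)$, and in which every limit chain on $\Om$ is generated by stationary strategies which are affine in $\la$.
\end{proposition}
\begin{proof}
Fix a non-constant $\phi\in\RR^\Om$. Player 2 has one action. In state $\om$, player 1 chooses the next state $i$ and earns $\phi(\om)-\phi(i)$. The stage games have values $\phi(\om)-\min\phi$, so the game is nontrivial. Since $B_\om[\rho\phi]=0$, \eqref{gap} gives $\|\gamma_\la(x,y)\|_\infty\leq2\rho\|\phi\|_\infty$ for every pair. Finally, player 1 can induce $Q_\la=\mu(\Id+\la A)M$ for small $\la$.
\end{proof}

So, for the asymptotically optimal strategies considered in \cite{JO}, no limit chain can be ruled out. One may ask instead which chains a game can impose on all such strategies. We answer this question for critical chains.

\begin{theorem}\label{strong}
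Let $A$ be a generator on $\Om$. The following are equivalent.
\begin{itemize}
\item[$(i)$] In some game on $\Om$, every asymptotically optimal family of stationary pairs satisfies $\Pi_\la\to(\Id-A)^{-1}$.
\item[$(ii)$] There is $w\in\RR^\Om$ such that $Aw=0$ and, for every nonzero row $A(\om,\cdot)$,
$$d_\om:=\sum_{\om'}A(\om,\om')\,|w(\om')-w(\om)|>0 .$$
\end{itemize}
\end{theorem}

A solution of $Aw=0$ is constant on each recurrence class of $A$. Under $(ii)$, these classes are therefore single states.

\begin{proof}
$(ii)\Rightarrow(i)$. If $A(\om,\cdot)=0$, let $\om$ be absorbing with payoff $w(\om)$. In the other states we place a variant of the Big Match \cite{BF}. The actions are $i\in\{0,1\}$ and $j\in\{-1,1\}$, the payoff is $w(\om)-jd_\om$, and, for a small fixed $\eta>0$,
$$q(\om'|\om,i,j):=i\,\eta\,A(\om,\om')\bigl(1+j\operatorname{sgn}(w(\om')-w(\om))\bigr),\qquad\om'\neq\om .$$
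Let $a$ and $b$ be the means of $i$ and $j$ at $\om$. Then \eqref{gap} holds with $f=w$ and $h(\om)=b\,d_\om(\eta a/\rho-1)$. Either player can make $h(\om)$ vanish, by choosing $a=\rho/\eta$ or $b=0$. Hence $v_\la=w$ for small $\la$.

Consider a pair with error $\ep\to0$. Let one player deviate at $\om$ and make $h$ vanish in all other states. Note that $\Pi_\la(\om,\om)\geq\rho/(\rho+a)$ for every pair. The deviations $b=\pm1$ and $a\in\{0,2\rho/\eta\}$ then give, respectively,
$$d_\om\frac{|\eta a-\rho|}{\rho+a}\leq\ep,\qquad d_\om\frac{|b|}{1+2/\eta}\leq\ep .$$
Thus $\eta a/\rho\to1$ and $b\to0$, so that $(Q-\Id)/\rho\to A$. We conclude by \eqref{res}.

\medskip
$(i)\Rightarrow(ii)$. Take $w:=v$. If $v$ is constant, then $Av=0$. If not, Proposition~\ref{nec} applies with $k=0$, and again $Av=0$. Suppose that $A(\om,\cdot)\neq0$ and $d_\om=0$ for some $\om$. We work over the ordered field $\KK$, where linear programming duality and the minimax theorem hold. Let $B:=B_\om[v_\la]$, $Z:=Z_\om[v_\la]$ and $F:=\val B$.

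Let $x$ and $y$ be any mixed actions which are $o(1)$-optimal in $B$, and complete them by optimal mixed actions in the other states. By \eqref{gap}, the resulting pair is asymptotically optimal. Hence, by $(i)$ and \eqref{res},
\begin{equation}\label{forced}
\frac1\rho\sum_{i,j}x_iy_j\,q(\om'|\om,i,j)\to A(\om,\om'),\qquad\om'\neq\om .
\end{equation}
Since $d_\om=0$, this implies $x_iy_jZ_{ij}=o(1)$ for all $(i,j)$. We will contradict \eqref{forced} in three steps.

\emph{Step 1.} Let $\de:=\rho^e$, with $e>0$ rational. Let $\bar x_i>0$ and $\bar y_j>0$ be the largest weights that $\de$-optimal strategies of $B$ can give to $i$ and to $j$. By duality, each of them is the minimum of finitely many expressions $a+b\de$, where $a,b\in\KK$ are nonnegative and independent of $\de$. So, for small $e$, its order is affine in $e$ with slope $0$ or $1$. If $Z_{ij}\neq0$, the order of $\bar x_i\bar y_jZ_{ij}$ is thus affine in $e$ with slope $0$, $1$ or $2$, and we have just seen that it is positive. It is therefore at least $e$ when $e$ is small. We fix $e$ such that
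\begin{equation}\label{prod}
\bar x_i\bar y_jZ_{ij}=O(\de)\qquad\text{for all }(i,j).
\end{equation}

\emph{Step 2.} Let $y$ be any mixed action, and write $\max_i(By)_i=F+\kappa$. Then $\de y_j/\bar y_j\leq\de+\kappa$. This is clear if $\kappa\leq\de$. Otherwise it follows by mixing $y$, with weight $\de/\kappa$, with an optimal strategy. Consequently, subtracting $\de/\bar y_j$ from column $j$ of $B$ leaves a game of value at least $F-\de$. Average over $j$ the optimal strategies of player 1 in these games. This gives a $\de$-optimal strategy $x$ of $B$ such that, for all $j$,
$$r_j:=(xB)_j-F+\de\ \geq\ \frac{\de}{|J_\om|\,\bar y_j}.$$
By \eqref{prod}, $x_iZ_{ij}=O(r_j)$ for all $(i,j)$.

\emph{Step 3.} Let $D:=\rho\,\frac d{d\rho}$. Then
$$\bigl((Dx)B\bigr)_j=D(F-\de)+Dr_j-\sum_ix_i\,DZ_{ij}=o(1)+O(r_j).$$
So, for a small real $\theta>0$, the mixed action $x':=x+\theta Dx$ is $o(1)$-optimal in $B$. Construct $y$ and $y':=y+\theta Dy$ symmetrically. If $\ord(x_iy_j)=1$, then
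$$\frac{x'_iy'_j}{x_iy_j}\to(1+\theta\ord x_i)(1+\theta\ord y_j)\geq1+\theta .$$
Applying \eqref{forced} to both $(x,y)$ and $(x',y')$ gives $A(\om,\om')\geq(1+\theta)A(\om,\om')$ for all $\om'\neq\om$. This contradicts $A(\om,\cdot)\neq0$.
\end{proof}

\subsection{Illustration of the construction}
Take $c=1$ in Example~\ref{ex1}, which is the critical case of \cite[Example 2]{JO}. Then $k=2$, $w=(1,-1)$, both states are of type $(b)$, and one can take $\eta=1$ in Proposition~\ref{suf}. The payoffs, and the probabilities of switching to the other state, are respectively
$$g(1,\cdot,\cdot)=-g(2,\cdot,\cdot)=\begin{pmatrix}0&0&1\\0&1&2\\1&2&3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0&0\\0&0&1/2\\0&1/2&1\end{pmatrix}.$$
For $\la<1/2$, let $s:=\rho^{1/3}$. The values are $v_\la=(s^2,-s^2)$. The only optimal stationary strategy of either player uses $(1-s,\ s-s^2,\ s^2)$ in both states. The state then switches with probability $(s-s^2)s^2+s^4=\rho$, so that
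$$\Pi_\la=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}.$$
By Corollary~\ref{two}, optimal stationary play in a nontrivial two-state game cannot produce this limit with two actions. Nor can it produce the nearby matrix $\left(\begin{smallmatrix}0.7&0.3\\0.3&0.7\end{smallmatrix}\right)$ with any finite number of actions.

\end{document}
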